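\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\la}{\lambda}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\row}{row}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{deff}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{Rosenbrock's Theorem without Minimality with Application to Local Linearizations of Rational Matrices}
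\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial system matrix that is minimal at a point displays the poles and zeros of its transfer function matrix at that point. This paper determines what can happen when minimality is dropped. For a rational matrix of any size and rank, we give necessary and sufficient conditions on four lists of partial multiplicities: those of the state matrix, of the system matrix, of the input decoupling zeros, and of the output decoupling zeros that remain once the input decoupling zeros are removed. The conditions are stated in terms of Littlewood--Richardson sequences, hold over every principal ideal domain, and reduce to the local Rosenbrock theorem when the last two lists are empty. If only the first two lists are prescribed, the conditions become an explicit system of linear inequalities and can be tested in polynomial time. Over an algebraically closed field, we also solve the problem at all points simultaneously, including infinity, with a prescribed size of the state matrix and a prescribed positive bound on the degree. In particular, the results cover matrix pencils.
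\end{abstract}

\section{Introduction}

A standard way of studying a rational matrix $G$ is to write it as $G=D+CA^{-1}B$, where $A,B,C,D$ are polynomial matrices, and to work with the polynomial system matrix
\begin{equation}\label{eq:P}
P=\begin{bmatrix}A&B\\-C&D\end{bmatrix}.
\end{equation}
Rosenbrock proved that, if $P$ is minimal, then the elementary divisors of the state matrix $A$ describe the finite poles of $G$, and those of $P$ describe its finite zeros \cite[Chapter 3, Theorem 4.1]{Rosen}. Modern theories of linearizations of rational matrices rest on this theorem \cite{strong,local}.

The pencils used for solving nonlinear eigenvalue problems by rational approximation, such as those in \cite{nleigs}, need not be minimal. For this reason, Dopico, Marcaida, Quintana and Van Dooren established a local form of Rosenbrock's theorem. Fix a point $\la_0$. Let $\alpha$ and $\gamma$ be the nonincreasing lists of partial multiplicities of $A$ and $P$ at $\la_0$, and let $\nu^-$ and $\nu^+$ be the lists of pole and zero partial multiplicities of $G$ at $\la_0$. Then \cite[Theorem 3.6]{local} says that
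\begin{equation}\label{eq:rosen}
\alpha=\nu^-\quad\text{and}\quad\gamma=\nu^+\qquad\text{if $P$ is minimal at $\la_0$.}
\end{equation}
The results at infinity and the spectral characterization of local linearizations in \cite{local} are derived from \eqref{eq:rosen}. They do not apply at points where minimality fails.

Several necessary conditions are known at such points. Rosenbrock introduced the decoupling zeros to account for the lack of minimality \cite{Rosen}. The work closest to ours is that of Dopico, Noferini and Zaballa \cite{DNZ}, who extended Rosenbrock's theorem to elementary divisor domains and analyzed system matrices that are not minimal. In local notation, the divisibility relations available in that case are
\begin{equation}\label{eq:known1}
\nu^-_i\le\alpha_i,\qquad \nu^+_i\le\gamma_i,\qquad
\sum_i(\gamma_i-\nu^+_i)\le\sum_i(\alpha_i-\nu^-_i),
\end{equation}
where the last one is an equality if $G$ is square and nonsingular. In addition, if $G$ has size $p\times m$ and rank $r$, the interlacing theorem of Marques de S\'a \cite{Sa} and Thompson \cite{Thompson} gives
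\begin{equation}\label{eq:known2}
\gamma_{j+r}\le\alpha_j,\qquad \alpha_{j+p+m-r}\le\gamma_j.
\end{equation}
These conditions are not sufficient, even together (see Example \ref{ex:insufficient}). As far as we know, no necessary and sufficient conditions have been given before.

In this paper we remove the hypothesis from \eqref{eq:rosen} and find the exact relation that replaces its conclusion. Theorem \ref{th:main} describes, for any $G$, all the quadruples $(\alpha,\gamma,\iota,\omega)$ that occur. Here $\iota$ lists the partial multiplicities of the input decoupling zeros, and $\omega$ lists those of the output decoupling zeros left after removing the input decoupling zeros. Statement \eqref{eq:rosen} is the case $\iota=\omega=0$. Theorem \ref{th:ineq} eliminates $\iota$ and $\omega$, and completes \eqref{eq:known1} and \eqref{eq:known2} to a necessary and sufficient system of linear inequalities. Both theorems hold over any discrete valuation ring. They extend prime by prime to principal ideal domains, but we do not treat the more general rings of \cite{DNZ}. Finally, for polynomial system matrices of degree at most $d\ge1$ over an algebraically closed field, Theorem \ref{th:degree} shows that the data at different points, including infinity, are linked only by the count of the zeros of $\det A$.

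Our tools come from the theory of invariant factors of products and eigenvalues of sums, surveyed in \cite{Fulton}. We use the theorems of Green and Klein on submodules \cite{Klein}, the solution of Horn's problem by Klyachko \cite{Klyachko} and Knutson and Tao \cite{KT}, and an interpolation theorem of Bercovici, Li and Timotin \cite{BLT}. The connection of Littlewood--Richardson sequences with matrix products and block triangular matrices is well known \cite{AW,Fulton}, and so is the reduction of a system matrix to a matrix fraction \cite{Kailath,Rosen}. We add two main ingredients. First, the invariants of the fractions of $G$, coprime or not, are described by two-sided Littlewood--Richardson sequences. Second, the input decoupling zeros can be attached to the numerator and to the denominator of a fraction independently.

Section \ref{sec:prelim} collects the results that we quote. The local theorem is proved in Section \ref{sec:local}, and the inequalities in Section \ref{sec:ineq}. Section \ref{sec:global} treats several points at once, and Section \ref{sec:lin} applies the results to pencils. Some open questions are listed in Section \ref{sec:con}.

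\section{Preliminaries}\label{sec:prelim}

Let $R$ be a discrete valuation ring with prime element $\pi$ and field of fractions $\K$. The main examples are the rational functions defined at $\la_0$, with $\pi=\la-\la_0$, and the proper rational functions, with $\pi=1/\la$. A matrix is \emph{integral} if its entries are in $R$, and \emph{unimodular} if it is invertible over $R$. Empty matrices are allowed, and conditions on entries of an empty list are void.

Every $G\in\K^{p\times m}$ of rank $r$ is unimodularly equivalent to a unique matrix
\begin{equation}\label{eq:SM}
\diag(\pi^{\nu_1},\ldots,\pi^{\nu_r},0_{(p-r)\times(m-r)}),\qquad \nu_1\ge\cdots\ge\nu_r.
\end{equation}
We write $\ord G=\nu=(\nu_1,\ldots,\nu_r)$ for the list of \emph{invariant orders}. Note that our ordering is opposite to that of \cite{local}. The positive entries of $\nu$ form the list $\nu^+$, and the absolute values of the negative entries, in nonincreasing order, form $\nu^-$. Integral matrices that are congruent modulo $\pi^j$ have the same invariant orders smaller than $j$, by the uniqueness of the Smith form over $R/\pi^jR$.

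A \emph{partition} is a finite nonincreasing list of nonnegative integers, to which zeros may be appended freely. We write $|\alpha|$ for the sum of the entries of $\alpha$, $\ell(\alpha)$ for the number of nonzero entries, and $\beta\subseteq\alpha$ if $\beta_i\le\alpha_i$ for all $i$. For $k\ge0$, we write
\[
\beta\preceq_k\alpha\quad\text{if}\quad \alpha_{i+k}\le\beta_i\le\alpha_i\ \text{ for all } i.
\]
The list of $r$ entries equal to $N$ is $(N^r)$, and $\nu+N$ means $\nu+(N^r)$ for $\nu\in\Z^r$.

The module $\bigoplus_iR/\pi^{\alpha_i}R$ is said to have \emph{type} $\alpha$. The $R$-module generated by the rows of a matrix $M$ is denoted by $\row M$, and it determines $\ord M$. If $M$ is integral and has full column rank $m$, then $R^m/\row M$ has type $\ord M$.

\subsection{Littlewood--Richardson coefficients}

The facts on Schur functions $s_\alpha$ that we need are in \cite[Chapter I, Sections 5 and 9]{Macdonald}. These functions are orthonormal for the usual scalar product, and the numbers
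\[
c^\gamma_{\alpha,\beta}=\langle s_\gamma,s_\alpha s_\beta\rangle=\langle s_{\gamma/\alpha},s_\beta\rangle,
\qquad
c^\gamma_{\alpha,\beta,\eta}=\langle s_\gamma,s_\alpha s_\beta s_\eta\rangle
\]
are nonnegative integers. We have $\alpha\subseteq\gamma$ if and only if $c^\gamma_{\alpha,\beta}\ne0$ for some $\beta$. For variables $x=(x_1,\ldots,x_u)$ and $y=(y_1,\ldots,y_v)$, the polynomial $s_{\alpha/\beta}(x,y)=\sum_{\xi,\eta}c^\alpha_{\beta,\xi,\eta}s_\xi(x)s_\eta(y)$ is nonzero exactly when $\beta\preceq_{u+v}\alpha$. Therefore
\begin{equation}\label{eq:strip}
\beta\preceq_{u+v}\alpha\iff c^\alpha_{\beta,\xi,\eta}\ne0\ \text{ for some $\xi,\eta$ with $\ell(\xi)\le u$ and $\ell(\eta)\le v$.}
\end{equation}
For $\tau\subseteq(N^r)$, let $\tau^c=(N-\tau_r,\ldots,N-\tau_1)$.

\begin{lem}\label{lem:identity}
Let $\mu=(\mu_1,\ldots,\mu_r)$, $\beta$ and $\gamma$ be partitions, and let $N\ge\beta_1$ be an integer. Then
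\[
c^{(\mu+N,\beta)}_{(N^r),(N^r),\gamma}
=\langle s_\mu s_\beta,\,s_{(N^r)}s_\gamma\rangle
=\sum_{\tau\subseteq(N^r)}\ \sum_{\theta,\sigma}c^\mu_{\sigma,\tau^c}\,c^\beta_{\theta,\tau}\,c^\gamma_{\theta,\sigma}.
\]
\end{lem}

\begin{proof}
The skew diagram $(\mu+N,\beta)/(N^r)$ consists of copies of $\mu$ and $\beta$ with no common row or column. Its Schur function is thus $s_\mu s_\beta$, which gives the first equality. The adjoint of multiplication is the ring homomorphism $s_\gamma\mapsto\sum c^\gamma_{\theta,\sigma}\,s_\sigma\otimes s_\theta$, and it sends $s_{(N^r)}$ to $\sum_{\tau\subseteq(N^r)}s_{\tau^c}\otimes s_\tau$. This gives the second equality.
\end{proof}

A sequence of nonincreasing integer vectors $\rho^j$, with increments $\delta^j=\rho^j-\rho^{j-1}$, is a \emph{Littlewood--Richardson (LR) sequence} if
\begin{equation}\label{eq:LR}
\delta^j_i\in\{0,1\}\qquad\text{and}\qquad\sum_{i\ge t}\delta^{j+1}_i\le\sum_{i\ge t}\delta^j_i
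\end{equation}
for all the indices for which these expressions are defined. The next result is proved in \cite{Klein}; see also \cite[Theorems 4.1 and 4.2]{Schmidmeier}.

\begin{theo}[Green, Klein]\label{th:GK}
The following statements hold over every discrete valuation ring.
\begin{itemize}
\item[\rm(a)] Partitions $\rho^0,\ldots,\rho^e$ form an LR sequence if and only if there are modules $\cH\subseteq\cM$ of finite length such that $\pi^e\cH=0$ and $\cM/\pi^j\cH$ has type $\rho^j$ for $0\le j\le e$.
\item[\rm(b)] A module of type $\gamma$ has a submodule of type $\alpha$ with quotient of type $\beta$ if and only if $c^\gamma_{\alpha,\beta}\ne0$.
\end{itemize}
\end{theo}

Let $Z$ be a nonsingular integral $r\times r$ matrix. Applying (b) to the modules between $\row Z$ and $R^r$, we see that $Z=Z_1Z_2$ for some integral $r\times r$ matrices with $\ord Z_1=\alpha$ and $\ord Z_2=\beta$ if and only if $c^{\ord Z}_{\alpha,\beta}\ne0$.

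\subsection{Horn's inequalities}

Let $[q]=\{1,\ldots,q\}$. For $I=\{i_1<\cdots<i_a\}$ and a vector $x$, put
\[
\pp(I)=(i_a-a,\ldots,i_1-1),\qquad x(I)=\sum_{i\in I}x_i.
\]
A \emph{Horn quadruple} in $[q]$ is a quadruple $(L;H_1,H_2,H_3)$ of subsets of $[q]$ of the same cardinality, possibly $0$ or $q$, such that $c^{\pp(L)}_{\pp(H_1),\pp(H_2),\pp(H_3)}\ne0$.

If $z,x^1,x^2,x^3$ are the nonincreasing spectra of Hermitian $q\times q$ matrices with $Z=X_1+X_2+X_3$, then $z(L)\le\sum_ix^i(H_i)$ for every Horn quadruple. By the trace identity, the reverse inequality holds for the complements. Moreover, partitions with at most $q$ nonzero entries are the spectra of such matrices if and only if $c^z_{x^1,x^2,x^3}\ne0$. For these results, see \cite{Klyachko,KT} and \cite[Theorem 17]{Fulton}. Through them, the integer case of \cite[Proposition 3.2]{BLT}, whose index sets are described in \cite[Corollary 2.2]{BLT}, takes the following form.

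\begin{theo}[Bercovici, Li, Timotin]\label{th:BLT}
Let $z'\subseteq z''$ and $x^1,x^2,x^3$ be partitions with at most $q$ nonzero entries. There is a partition $z$ with $z'\subseteq z\subseteq z''$ and $c^z_{x^1,x^2,x^3}\ne0$ if and only if every Horn quadruple in $[q]$ satisfies
\begin{equation}\label{eq:BLT}
z'(L)\le\sum_{i=1}^3x^i(H_i)\qquad\text{and}\qquad
\sum_{i=1}^3x^i([q]\setminus H_i)\le z''([q]\setminus L).
\end{equation}
\end{theo}

\section{System matrices not necessarily minimal at a point}\label{sec:local}

In this section and in the next one, $G\in\K^{p\times m}$ has rank $r$, and $\nu=\ord G$. A \emph{system matrix} of $G$ is an integral matrix $P$ as in \eqref{eq:P}, with $A$ square and nonsingular, such that $G=D+CA^{-1}B$. The size $n\ge0$ of $A$ is the \emph{state dimension}. The rank of $P$ is $n+r$.

\subsection{Local data of system matrices}

The Smith form of $[A\ \ B]$ provides an integral factorization
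\begin{equation}\label{eq:E}
[A\ \ B]=E\,[A'\ \ B'],
\end{equation}
where $E$ is $n\times n$ and $[A'\ \ B']$ has an integral right inverse. The columns of $E$ are a basis of the column module of $[A\ \ B]$. Thus $E$ is unique up to a right unimodular factor, and the next definition does not depend on its choice.

\begin{deff}[Local data]\label{def:data}
The local data of $P$ are the four partitions $\cD(P)=(\alpha,\gamma,\iota,\omega)$, where
\[
\alpha=\ord A,\qquad\gamma=\ord P,\qquad\iota=\ord E=\ord[A\ \ B],\qquad
\omega=\ord\begin{bmatrix}A'\\C\end{bmatrix}.
\]
\end{deff}

In Rosenbrock's terminology, $\iota$ describes the input decoupling zeros. They are removed by replacing $[A\ \ B]$ with $[A'\ \ B']$, and $\omega$ describes the output decoupling zeros of the resulting system matrix. In particular, $P$ is minimal in the sense of \cite[Definition 3.1]{local} if and only if $\iota=\omega=0$.

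The following lemma allows us to change the state matrix. We state it over a principal ideal domain for later use.

\begin{lem}\label{lem:moves}
Let $P$ be a system matrix of $G$ over a principal ideal domain. For $U,W$ unimodular and $U',W'$ arbitrary over that domain, the matrices
\begin{equation}\label{eq:sse}
\begin{bmatrix}U&0\\U'&I_p\end{bmatrix}P\begin{bmatrix}W&W'\\0&I_m\end{bmatrix}
\qquad\text{and}\qquad \diag(1,P),
\end{equation}
with state matrices $UAW$ and $\diag(1,A)$, are system matrices of $G$ with the same local data as $P$ at every prime. Consequently, without changing $G$ or the local data, the state matrix can be replaced by any nonsingular matrix, of any size, with the same nonunit invariant factors as $A$.
\end{lem}

\begin{proof}
The invariance of $G,\alpha,\gamma,\iota$ is clear, and so is that of $\omega$ under the second operation. For the first operation, we can take $UE$ as the left factor in \eqref{eq:E}. The matrix defining $\omega$ then becomes
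\[
\begin{bmatrix}I_n&0\\-U'E&I_p\end{bmatrix}\begin{bmatrix}A'\\C\end{bmatrix}W,
\]
so $\omega$ is preserved. For the last assertion, bring $A$ to Smith form, use its unit entries to clear their rows and columns in $P$, and delete these rows and columns. Then border with an identity of the required size, and apply a unimodular equivalence to the state matrix.
\end{proof}

\subsection{Fractions that need not be coprime}

A \emph{right denominator} of $G$ is a nonsingular integral $m\times m$ matrix $Q$ such that $GQ$ is integral. We will describe the invariants of the fractions $G=(GQ)Q^{-1}$ by means of the following objects.

\begin{deff}[$\nu$-chain]\label{def:chain}
A $\nu$-chain in $\Z^m$ is an LR sequence $(\rho^j)_{j\in\Z}$ of nonincreasing vectors in $\Z^m$ whose increments satisfy
\begin{equation}\label{eq:count}
|\delta^j|=m-\#\{i:\nu_i<j\}\qquad\text{for all } j\in\Z.
\end{equation}
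\end{deff}

A chain stabilizes at both ends. For $j\le\nu_r$ we have $\delta^j=(1^m)$, so $\rho^j-j$ is a fixed vector $\tau$. For large $j$, the sums in \eqref{eq:LR} are constant, and hence so is $\delta^j$. This constant must be $(1^{m-r},0^r)$, since a zero followed by a one would eventually prevent $\rho^j$ from being nonincreasing. Thus, for large $j$, the last $r$ entries of $\rho^j$ form a fixed vector $\sigma$. We call $(\tau,\rho^0,\sigma)$ the \emph{shape} of the chain. If $\rho^0$ is a partition, then so are $\tau$ and $\sigma$, because the entries of the increments are $0$ or $1$.

\begin{lem}\label{lem:fractions}
A triple of partitions $(\tau,\omega,\sigma)$ is the shape of a $\nu$-chain in $\Z^m$ if and only if $G$ has a right denominator $Q$ such that
\begin{equation}\label{eq:Q}
\tau=\ord Q,\qquad\omega=\ord\begin{bmatrix}Q\\GQ\end{bmatrix},\qquad\sigma=\ord(GQ).
\end{equation}
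\end{lem}

\begin{proof}
Replacing $(G,Q)$ by $(UGW,W^{-1}Q)$ with $U,W$ unimodular, we may assume that $G$ is the matrix \eqref{eq:SM}. For a nonsingular $Q$ and $j\in\Z$, define
\[
S_j=\diag\bigl(\pi^{\min(j,\nu_1)},\ldots,\pi^{\min(j,\nu_r)},\pi^jI_{m-r}\bigr),\qquad
\Lambda_j=\row\begin{bmatrix}\pi^jQ\\GQ\end{bmatrix}=\row(S_jQ),
\]
and put $\rho^j(Q)=\ord(S_jQ)$.

Suppose first that $Q$ is a right denominator. Taking determinants shows that the vectors $\rho^j(Q)$ satisfy \eqref{eq:count}. Given $T\ge1$, consider
\[
\cM=R^m/\pi^T\Lambda_T,\qquad\cH=\pi^T\Lambda_{-T}/\pi^T\Lambda_T.
\]
For $|j|\le T$, we have $\pi^{j+T}\Lambda_{-T}+\Lambda_T=\Lambda_j$. Hence $\pi^{2T}\cH=0$, and $\cM/\pi^{j+T}\cH$ has type $\rho^j(Q)+T$. As $T$ is arbitrary, Theorem \ref{th:GK}(a) shows that $(\rho^j(Q))$ is a $\nu$-chain.

The shape of this chain is given by \eqref{eq:Q}. For $\omega$ this holds by definition, and for $\tau$ it holds because $S_j=\pi^jI_m$ when $j\le\nu_r$. For $\sigma$, observe that
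\[
\begin{bmatrix}\pi^jQ\\GQ\end{bmatrix}\equiv\begin{bmatrix}0\\GQ\end{bmatrix}\pmod{\pi^j}.
\]
So, for large $j$, the entries of $\rho^j(Q)$ smaller than $j$ are exactly the $r$ invariant orders of $GQ$.

Conversely, let $(\rho^j)$ be a chain of shape $(\tau,\omega,\sigma)$. Choose $T\ge1$, larger than every $|\nu_i|$, such that $\delta^T=(1^{m-r},0^r)$. Since $\rho^{-T}+T=\tau$, the vectors $\rho^j+T$ with $|j|\le T$ form an LR sequence of partitions. By Theorem \ref{th:GK}(a), there are $\cH\subseteq\cM$ such that $\pi^{2T}\cH=0$ and $\cM/\pi^{j+T}\cH$ has type $\rho^j+T$ for $|j|\le T$. The module $\cM$ is generated by $m$ elements, so we can write
\[
\cM=R^m/\row Z,\qquad\cH=\row Q/\row Z,
\]
with $Q$ and $Z$ nonsingular integral $m\times m$ matrices.

For $-T<j\le T$, the module $\pi^{j+T-1}\cH/\pi^{j+T}\cH$ has length $|\delta^j|$. This length is the number of entries of the type of $\cH$ that are at least $j+T$. By \eqref{eq:count}, the type of $\cH$, which equals $\ord(ZQ^{-1})$, is therefore $((2T)^{m-r},\nu+T)$. After multiplying $Z$ and $Q$ on the left by unimodular matrices, we may assume that $Z=\pi^TS_TQ$. Then
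\[
\pi^{j+T}\row Q+\row Z=\pi^T\row(S_jQ)\qquad\text{for }|j|\le T,
\]
and so $\rho^j(Q)=\rho^j$ for $|j|\le T$. In particular, $\rho^0(Q)=\omega$ has nonnegative entries. Thus $GQ$ is integral and $Q$ is a right denominator.

By the first part of the proof, $(\rho^j(Q))$ is a $\nu$-chain. In both chains, \eqref{eq:LR} and \eqref{eq:count} force the increments to be $(1^m)$ for $j\le-T$ and $(1^{m-r},0^r)$ for $j\ge T$. Hence the chains coincide, and \eqref{eq:Q} follows.
\end{proof}

\subsection{Characterization of the local data}

We need one more lemma, on block triangular matrices. Its square case is the known solution of Carlson's problem; see \cite{Fulton}.

\begin{lem}\label{lem:triangular}
Let $E\in R^{e\times e}$ be nonsingular with $\ord E=\iota$, and let $M\in R^{p\times m}$ have rank $r$ and $\ord M=\sigma$. A partition $\gamma$ satisfies
\[
\gamma=\ord\begin{bmatrix}E&0\\Y&M\end{bmatrix}\quad\text{for some }Y\in R^{p\times e}
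\]
if and only if $c^\gamma_{\theta,\sigma}\ne0$ for some partition $\theta\preceq_{p-r}\iota$.
\end{lem}

\begin{proof}
Suppose first that $p=m=r$, so that $\theta=\iota$. The quotient of $R^{e+r}$ by the row module of the block matrix has a submodule isomorphic to $R^e/\row E$, with quotient $R^r/\row M$. Every module $\cM$ with such a submodule and quotient arises in this way. Indeed, lift the $r$ generators of the quotient to $\cM$. Each row of $M$, applied to the lifts, gives an element of the submodule, and we take coordinates of that element as the corresponding row of $-Y$. The module defined by the resulting block matrix maps onto $\cM$ and has the same length, so it is isomorphic to $\cM$. Theorem \ref{th:GK}(b) now settles this case.

In general, unimodular operations allow us to assume that
\[
[Y\ \ M]=\left[\begin{array}{c|cc}Y_0&0&0\\Y_1&M_1&0\end{array}\right],
\]
where $M_1$ is nonsingular of size $r$ and $Y_0,Y_1$ are arbitrary. Row operations transform $\left[\begin{smallmatrix}E\\Y_0\end{smallmatrix}\right]$ into $\left[\begin{smallmatrix}E_1\\0\end{smallmatrix}\right]$ with $E_1$ nonsingular. As $Y_0$ varies, $R^e/\row E_1$ runs through the quotients of $R^e/\row E$ by submodules generated by $p-r$ elements. By Theorem \ref{th:GK}(b) and \eqref{eq:strip} with $v=0$, the possible values of $\ord E_1$ are exactly the partitions $\theta\preceq_{p-r}\iota$. It remains to apply the square case to $E_1$, $M_1$ and $Y_1$.
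\end{proof}

\begin{deff}[Admissible quadruple]\label{def:admissible}
For given $p$ and $m$, a quadruple of partitions $(\alpha,\gamma,\iota,\omega)$ is admissible for $\nu\in\Z^r$ if there are a $\nu$-chain in $\Z^m$, of shape $(\tau,\omega,\sigma)$, and a partition $\theta$ such that
\begin{equation}\label{eq:admissible}
\theta\preceq_{p-r}\iota,\qquad c^\alpha_{\iota,\tau}\ne0,\qquad c^\gamma_{\theta,\sigma}\ne0.
\end{equation}
\end{deff}

This definition is purely combinatorial and does not involve $R$. We can now state the main result of the paper.

\begin{theo}[Local Rosenbrock theorem without minimality]\label{th:main}
Let $R$ be a discrete valuation ring with field of fractions $\K$, let $G\in\K^{p\times m}$ have invariant orders $\nu$, and let $n\ge0$. There is a system matrix $P$ of $G$ with state dimension $n$ and $\cD(P)=(\alpha,\gamma,\iota,\omega)$ if and only if $\ell(\alpha)\le n$ and $(\alpha,\gamma,\iota,\omega)$ is admissible for $\nu$.
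\end{theo}

\begin{proof}
Let $P$ be such a system matrix. Clearly $\ell(\alpha)\le n$. With the notation of \eqref{eq:E}, choose a unimodular $V$ such that $[A'\ \ B']V=[I_n\ \ 0]$, and define integral matrices $X,Y,Q,M$ by
\begin{equation}\label{eq:V}
\begin{bmatrix}A&B\\0&I_m\\-C&D\end{bmatrix}V=\begin{bmatrix}E&0\\X&Q\\Y&M\end{bmatrix}.
\end{equation}
The first two block rows form a matrix equivalent to $\diag(A,I_m)$, so $Q$ is nonsingular. The last $m$ columns of $V$ have the form $\left[\begin{smallmatrix}V'\\Q\end{smallmatrix}\right]$ with $AV'+BQ=0$. Hence $M=-CV'+DQ=GQ$, and $Q$ is a right denominator of $G$. We obtain
\begin{equation}\label{eq:three}
\alpha=\ord\begin{bmatrix}E&0\\X&Q\end{bmatrix},\qquad
\gamma=\ord\begin{bmatrix}E&0\\Y&GQ\end{bmatrix},\qquad
\omega=\ord\begin{bmatrix}Q\\GQ\end{bmatrix}.
\end{equation}
The first two formulas come from deleting a block row in \eqref{eq:V}. For the third, note that \eqref{eq:V} remains true with $A',B',I_n$ in place of $A,B,E$, and clear the blocks next to $I_m$ on the left and those below $I_n$ on the right. By Lemma \ref{lem:fractions}, $(\ord Q,\omega,\ord(GQ))$ is the shape of a $\nu$-chain. Lemma \ref{lem:triangular}, applied to the first two matrices in \eqref{eq:three}, gives \eqref{eq:admissible}.

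Conversely, suppose that the quadruple is admissible. Lemma \ref{lem:fractions} provides a right denominator $Q$ satisfying \eqref{eq:Q}. Let $E$ be any nonsingular integral matrix with $\ord E=\iota$. By two separate applications of Lemma \ref{lem:triangular}, there are $X$ and $Y$ for which \eqref{eq:three} holds. Define
\begin{equation}\label{eq:model}
P=\left[\begin{array}{cc|c}E&0&0\\X&Q&-I_m\\\hline Y&GQ&0\end{array}\right].
\end{equation}
Its transfer function matrix is $(GQ)Q^{-1}=G$. We may take $\diag(E,I_m)$ as the left factor in \eqref{eq:E}, because the remaining factor $\left[\begin{smallmatrix}I&0&0\\X&Q&-I_m\end{smallmatrix}\right]$ has an integral right inverse. Eliminating with the identity blocks and using \eqref{eq:three}, we find $\cD(P)=(\alpha,\gamma,\iota,\omega)$. Since $\ell(\alpha)\le n$, Lemma \ref{lem:moves} allows us to change the state dimension to $n$.
\end{proof}

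\begin{rem}\label{rem:minimal}
Theorem \ref{th:main} contains \eqref{eq:rosen}. If $\iota=0$, then \eqref{eq:admissible} says that $\alpha=\tau$ and $\gamma=\sigma$. In the notation of the proof of Lemma \ref{lem:fractions}, $\omega=0$ means that $Q=S_0^{-1}W$ with $W$ unimodular, which gives $\tau=\nu^-$ and $\sigma=\nu^+$. Thus there is exactly one admissible quadruple with $\iota=\omega=0$, namely $(\nu^-,\nu^+,0,0)$.

Similarly, $\alpha=0$ forces $\iota=\tau=0$, so that $Q$ is unimodular. In that case $G$ is integral and the quadruple is $(0,\nu,0,0)$.
\end{rem}

\begin{rem}
The general problem contains the problem of deciding whether a Littlewood--Richardson coefficient vanishes. Indeed, if $G$ is square, nonsingular and integral, then $(\alpha,\gamma,\alpha,0)$ is admissible if and only if $c^\gamma_{\alpha,\nu}\ne0$.
\end{rem}

The next two examples explain the form of Theorem \ref{th:main}. The first shows that its conditions cannot be replaced by linear inequalities in the four partitions. The second shows why $\omega$ is defined with $A'$ instead of $A$.

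\begin{example}
Let $G=\diag(\pi^2,\pi^{-2})$ and $\iota=0$. The right denominators $\pi^2I_2$ and $\diag(1,\pi^4)$ both give $\omega=(2,0)$, with $(\alpha,\gamma)$ equal to $((2,2),(4,0))$ and $((4,0),(2,2))$, respectively. The midpoint of these two quadruples has $\alpha=\gamma=(3,1)$ and $\omega=(2,0)$. It is not admissible, since $Q$ and $GQ$ would both be divisible by $\pi$, which implies $\omega_2\ge1$.
\end{example}

\begin{example}\label{ex:field}
Let $G$ be the scalar $1$. We look for a system matrix with
\[
\alpha=\gamma=(2),\qquad\ord[A\ \ B]=\ord\begin{bmatrix}A\\C\end{bmatrix}=(1).
\]
The operations \eqref{eq:sse} preserve these four partitions, so we may take $n=1$. Then $A=\pi^2u$, $B=\pi v$, $C=\pi w$ and $D=1-vw/u$, with $u,v,w$ units. We have $\gamma=(2)$ exactly when $D$ is a unit, and this can be achieved if and only if $R/\pi R$ has more than two elements. So, for these four partitions, no criterion independent of $R$ exists.
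\end{example}

\section{Linear inequalities for the partial multiplicities}\label{sec:ineq}

In computations one often knows $\alpha$ and $\gamma$, but not the decoupling zeros. We say that $(\alpha,\gamma)$ is \emph{attainable} for $G$ if some system matrix of $G$ has $\ord A=\alpha$ and $\ord P=\gamma$. By Theorem \ref{th:main}, this property depends on $G$ only through $\nu$, $p$ and $m$, and an attainable pair is attained with every state dimension $n\ge\ell(\alpha)$. Throughout this section,
\[
k=p+m-2r
\]
is the sum of the dimensions of the left and right null spaces of $G$.

\subsection{Reduction to a product of three Schur functions}

We first remove the singular part of $G$.

\begin{lem}\label{lem:singular}
Let $G_1=\diag(\pi^{\nu_1},\ldots,\pi^{\nu_r})$. The pair $(\alpha,\gamma)$ is attainable for $G$ if and only if $(\beta,\gamma)$ is attainable for $G_1$ for some partition $\beta\preceq_k\alpha$.
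\end{lem}

\begin{proof}
We may assume that $G=\diag(G_1,0)$. Up to a right unimodular factor, which does not affect \eqref{eq:Q}, the right denominators of $G$ are the integral matrices
\[
Q=\begin{bmatrix}Q_1&0\\Q_{21}&Q_2\end{bmatrix},
\]
where $Q_1$ is a right denominator of $G_1$ and $Q_2$ is nonsingular of size $m-r$. Here $GQ=\diag(G_1Q_1,0)$. Put $\tau'=\ord Q_1$ and $\sigma=\ord(G_1Q_1)$. For fixed $Q_1$, Lemma \ref{lem:triangular} shows that the possible values of $\tau=\ord Q$ are those with $c^\tau_{\tau',\eta}\ne0$ for some $\eta$ with $\ell(\eta)\le m-r$. Also, $\theta\preceq_{p-r}\iota$ means that $c^\iota_{\theta,\xi}\ne0$ for some $\xi$ with $\ell(\xi)\le p-r$.

By Theorem \ref{th:main} and Lemma \ref{lem:fractions}, $(\alpha,\gamma)$ is therefore attainable for $G$ if and only if there are such $Q_1,\xi,\eta$ and a partition $\theta$ for which $c^\gamma_{\theta,\sigma}\ne0$ and $s_\alpha$ occurs in
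\[
(s_\theta s_\xi)(s_{\tau'}s_\eta)=(s_\theta s_{\tau'})\,s_\xi s_\eta.
\]
All the coefficients involved are nonnegative. So the last condition means that $c^\beta_{\theta,\tau'}\ne0$ and $c^\alpha_{\beta,\xi,\eta}\ne0$ for some $\beta$. By \eqref{eq:strip}, suitable $\xi,\eta$ exist exactly when $\beta\preceq_k\alpha$. The remaining conditions, on $Q_1$ and $\theta$, say that $(\beta,\gamma)$ is attainable for $G_1$.
\end{proof}

\begin{lem}\label{lem:regular}
Let $G$ be nonsingular of size $r$, let $\beta,\gamma$ be partitions, and let $N$ be an integer with $N\ge\beta_1$ and $N\ge-\nu_r$. Then $(\beta,\gamma)$ is attainable for $G$ if and only if
\[
c^{(\nu+2N,\beta)}_{(N^r),(N^r),\gamma}=\langle s_{\nu+N}\,s_\beta,\,s_{(N^r)}s_\gamma\rangle\ne0.
\]
\end{lem}

\begin{proof}
By Theorem \ref{th:main} and Lemma \ref{lem:fractions}, attainability means that $c^\beta_{\theta,\tau}c^\gamma_{\theta,\sigma}\ne0$ for some $\theta$ and some pair $(\tau,\sigma)=(\ord Q,\ord(GQ))$, where $Q$ is a right denominator. Only partitions $\tau\subseteq(N^r)$ can contribute, since $\tau\subseteq\beta$ and $\ell(\tau)\le r$. For such $\tau$, the formula
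\[
\pi^NG=(GQ)(\pi^NQ^{-1})
\]
identifies the right denominators that give $(\tau,\sigma)$ with the factorizations of $\pi^NG$ into two square integral factors with invariant orders $\sigma$ and $\tau^c$. Such a factorization exists if and only if $c^{\nu+N}_{\sigma,\tau^c}\ne0$. Now apply Lemma \ref{lem:identity} with $\mu=\nu+N$.
\end{proof}

The three factors in Lemma \ref{lem:regular} have a simple meaning. If $\Delta=\diag(I_n,\pi^NI_r)$ and $\pi^NA^{-1}$ is integral, then block elimination shows that $\Delta P\Delta$ is unimodularly equivalent to $\diag(A,\pi^{2N}G)$.

\subsection{The inequalities}

The auxiliary quantities $N$ and $\beta$ can both be eliminated. The resulting inequalities are indexed by the following triples.

\begin{deff}[The sets $\cT(r,n)$]\label{def:T}
The set $\cT(r,n)$ consists of the triples $(I,J,K)$, with $I\subseteq[r]$, $J\subseteq[n]$ and $K\subseteq[n+r]$ of respective cardinalities $a$, $b$ and $a+b$, such that
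\[
\bigl\langle s_{\pp(I)}\,s_{\pp(J)},\ s_{((r-a)^b)}\,s_{\pp(K)}\bigr\rangle\ne0.
\]
The complements $I^c$, $J^c$ and $K^c$ are taken in $[r]$, $[n]$ and $[n+r]$.
\end{deff}

\begin{theo}\label{th:ineq}
Let $R$ be a discrete valuation ring, let $G\in\K^{p\times m}$ have rank $r$ and invariant orders $\nu_1\ge\cdots\ge\nu_r$, and put $k=p+m-2r$. Let $\alpha,\gamma$ be partitions with $\ell(\alpha)\le n$ and $\ell(\gamma)\le n+r$. Then $G$ has a system matrix of state dimension $n$ with $\ord A=\alpha$ and $\ord P=\gamma$ if and only if, for every $(I,J,K)\in\cT(r,n)$,
\begin{equation}\label{eq:ineq}
\sum_{i\in I}\nu_i+\sum_{j\in J}\alpha_{j+k}\le\sum_{l\in K}\gamma_l
\qquad\text{and}\qquad
\sum_{l\in K^c}\gamma_l\le\sum_{i\in I^c}\nu_i+\sum_{j\in J^c}\alpha_j.
\end{equation}
\end{theo}

\begin{proof}
Put $q=n+r$, $N=|\alpha|+|\gamma|+\sum_i|\nu_i|$, and
\begin{equation}\label{eq:z}
\begin{gathered}
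z'=(\nu+2N,\alpha_{1+k},\ldots,\alpha_{n+k}),\qquad z''=(\nu+2N,\alpha_1,\ldots,\alpha_n),\\
x^1=x^2=(N^r),\qquad x^3=\gamma.
\end{gathered}
\end{equation}
The partitions between $z'$ and $z''$ are those of the form $(\nu+2N,\beta)$ with $\beta\preceq_k\alpha$. By Lemmas \ref{lem:singular} and \ref{lem:regular} and Theorem \ref{th:BLT}, the pair $(\alpha,\gamma)$ is attainable if and only if \eqref{eq:BLT} holds for every Horn quadruple $(L;H_1,H_2,K)$ in $[q]$.

Write $L=I\cup(r+J)$, where $I\subseteq[r]$ and $J\subseteq[n]$ have cardinalities $a$ and $b$, and put
\[
\varepsilon=\#(H_1\cap[r])+\#(H_2\cap[r])-2a.
\]
With this notation, \eqref{eq:BLT} reads
\begin{equation}\label{eq:eps}
\nu(I)+\sum_{j\in J}\alpha_{j+k}\le\gamma(K)+\varepsilon N,
\qquad
\gamma(K^c)\le\nu(I^c)+\alpha(J^c)+\varepsilon N.
\end{equation}
Let $H=[a]\cup(r+[b])$. Then $\pp(H)=((r-a)^b)$ and $\pp(L)=(\pp(J)+(r-a),\pp(I))$, and the entries of $\pp(I)$ are at most $r-a$. The first equality in Lemma \ref{lem:identity} shows that, for every $K'\subseteq[q]$ of cardinality $a+b$,
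\begin{equation}\label{eq:special}
(I,J,K')\in\cT(r,n)\iff(L;H,H,K')\text{ is a Horn quadruple.}
\end{equation}
These quadruples have $\varepsilon=0$. Hence the inequalities \eqref{eq:ineq} are necessary.

Conversely, assume \eqref{eq:ineq}, and let $(L;H_1,H_2,K)$ be any Horn quadruple. Since $\pp(H_i)\subseteq\pp(L)$, the $t$th element of $H_i$ is at most the $t$th element of $L$, for every $t$. So $\#(H_i\cap[r])\ge a$ for $i=1,2$, and $\varepsilon\ge0$. If $\varepsilon\ge1$, then \eqref{eq:eps} holds by the choice of $N$.

If $\varepsilon=0$, then each $H_i$ has $b$ elements larger than $r$, which implies $\pp(H)\subseteq\pp(H_i)$. Thus $s_{\pp(H_i)}$ occurs in $s_{\pp(H)}s_{\eta^i}$ for some partition $\eta^i$, and $s_{\pp(L)}$ occurs in $s_{\pp(H)}^2s_{\eta^1}s_{\eta^2}s_{\pp(K)}$. Expanding the product of the last three factors, we find a partition $\kappa$ such that
\[
c^{\pp(L)}_{\pp(H),\pp(H),\kappa}\ne0\qquad\text{and}\qquad\pp(K)\subseteq\kappa\subseteq\pp(L).
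\]
The second inclusion gives $\kappa=\pp(K')$ for some $K'\subseteq[q]$ of cardinality $a+b$, and $(I,J,K')\in\cT(r,n)$ by \eqref{eq:special}. The first inclusion says that each element of $K'$ is at least the corresponding element of $K$. Since $\gamma$ is nonincreasing, $\gamma(K')\le\gamma(K)$ and $\gamma(K^c)\le\gamma((K')^c)$. Therefore \eqref{eq:ineq} for $(I,J,K')$ implies \eqref{eq:eps}.
\end{proof}

As in Horn's problem, the inequalities are indexed by the solutions of smaller problems of the same kind. In the smaller problem, the state matrix and the transfer function matrix exchange their roles.

\begin{prop}\label{prop:recursion}
Let $I\subseteq[r]$, $J\subseteq[n]$ and $K\subseteq[n+r]$ have cardinalities $a$, $b$ and $a+b$. Then $(I,J,K)\in\cT(r,n)$ if and only if the lists
\[
\nu'=\pp(J)-(r-a)\in\Z^b,\qquad\alpha'=\pp(I),\qquad\gamma'=\pp(K)
\]
satisfy \eqref{eq:ineq}, with $k=0$, for every triple in $\cT(b,a)$.
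\end{prop}

\begin{proof}
Apply Lemma \ref{lem:regular}, with $N=r-a$, to a nonsingular $b\times b$ matrix with invariant orders $\nu'$. It shows that $(I,J,K)\in\cT(r,n)$ if and only if $(\alpha',\gamma')$ is attainable for that matrix. Then use Theorem \ref{th:ineq}.
\end{proof}

The triple $([r],[n],[n+r])$ always belongs to $\cT(r,n)$, and every other triple has $a+b<n+r$. So Proposition \ref{prop:recursion} generates all the inequalities by induction on $n+r$, without any use of Schur functions. To test a given pair, however, it is not necessary to list them. The proof of the next corollary adapts the known argument for a single Littlewood--Richardson coefficient \cite{DLM,MNS}.

\begin{cor}\label{cor:poly}
Given $p$, $m$ and the lists $\nu,\alpha,\gamma$, with all integers written in binary, one can decide in polynomial time whether $(\alpha,\gamma)$ is attainable.
\end{cor}

\begin{proof}
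Take $n=\max(\ell(\alpha),\ell(\gamma))$ and use the notation \eqref{eq:z}. The pair is attainable if and only if there are Hermitian $q\times q$ matrices $X_i$ with spectra $x^i$ such that the spectrum $z$ of $X_1+X_2+X_3$ lies entrywise between $z'$ and $z''$. Here $z$ need not be integer, because the existence of such matrices already implies \eqref{eq:BLT}. Three real spectra belong to two Hermitian matrices and their sum if and only if they are the boundary of a real honeycomb \cite{KT2}. This is a linear feasibility problem with $O(q^2)$ unknowns and constraints. Taking $z$ and the spectrum of $X_1+X_2$ as further unknowns, and using two honeycombs, we obtain a linear program of polynomial size.
\end{proof}

Some simple triples give known conditions. For instance, $(\{i\},\emptyset,\{i\})$ gives $\nu_i\le\gamma_i$. The triples $([r],[n]\setminus\{j\},[n+r]\setminus\{j+r\})$ and $(\emptyset,\{j+r\},\{j\})$ give \eqref{eq:known2}. Other triples certify the presence of a zero or a pole with no information on minimality.

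\begin{cor}\label{cor:detect}
Every system matrix of $G$ satisfies, for $1\le t\le r$,
\[
\sum_{i=1}^t\nu_i\ge\sum_{i=1}^t\gamma_i-\sum_{i=1}^{2t}\alpha_i,
\qquad
\sum_{i=r-t+1}^r\nu_i\le\sum_{i=1}^{2t}\gamma_i-\sum_{i=1}^t\alpha_{k+i}.
\]
In particular, for $G\ne0$, there is a zero if $\gamma_1>\alpha_1+\alpha_2$, and there is a pole if $\alpha_{k+1}>\gamma_1+\gamma_2$.
\end{cor}

\begin{proof}
We may assume that $n\ge2t$. Take $I=[r]\setminus[t]$, $J=[n]\setminus[2t]$ and $K=[n+r-2t]\setminus[t]$. The two products in Definition \ref{def:T} are
\[
s_{(t^{r-t})}\,s_{((2t)^{n-2t})}\qquad\text{and}\qquad s_{(t^{n-2t})}\,s_{(t^{n+r-3t})}.
\]
Both contain the Schur function of $((2t)^{n-2t},t^{r-t})$, which is the union of the first two partitions and the sum of the last two. The second inequality in \eqref{eq:ineq}, together with $\gamma_l\ge0$, gives the first claim. For the second claim, take $I=[r]\setminus[r-t]$, $J=[t]$ and $K=[2t]$. Both products are then $s_{((r-t)^t)}$, and the first inequality in \eqref{eq:ineq} applies.
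\end{proof}

\begin{example}\label{ex:insufficient}
Let $G=I_2$, $\alpha=(3)$ and $\gamma=(1,1,1)$. All the conditions \eqref{eq:known1} and \eqref{eq:known2} hold, including the equality required for nonsingular $G$. However, $\alpha_1>\gamma_1+\gamma_2$ and $G$ has no pole. So this pair is not attainable.
\end{example}

\section{System matrices with prescribed data at all points and at infinity}\label{sec:global}

\subsection{Principal ideal domains}

Let $\cR$ be a principal ideal domain. We let $\pi$ run through its primes, up to associates, and denote the corresponding localizations by $\cR_\pi$. The next result shows that different primes do not interact.

\begin{theo}\label{th:PID}
Let $G$ be a $p\times m$ matrix over the field of fractions of $\cR$, with invariant orders $\nu^\pi$ at $\pi$. For each $\pi$, let $\cD^\pi=(\alpha^\pi,\gamma^\pi,\iota^\pi,\omega^\pi)$ be a quadruple of partitions, with $\alpha^\pi=0$ for all but finitely many $\pi$. Then $G$ has a system matrix over $\cR$ with state dimension $n$ and local data $\cD^\pi$ at every $\pi$ if and only if, for every $\pi$, $\ell(\alpha^\pi)\le n$ and $\cD^\pi$ is admissible for $\nu^\pi$.
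\end{theo}

\begin{proof}
Necessity follows from Theorem \ref{th:main}. For sufficiency, let $\Pi$ be the finite set of primes with $\alpha^\pi\ne0$. By Remark \ref{rem:minimal}, for $\pi\notin\Pi$ the matrix $G$ has entries in $\cR_\pi$, and $\cD^\pi=(0,\nu^\pi,0,0)$.

For $\pi\in\Pi$, choose a right denominator $Q_\pi$ over $\cR_\pi$ as in the proof of Theorem \ref{th:main}. Let the columns of $Q\in\cR^{m\times m}$ be a basis of the kernel of the natural map of column modules
\[
\cR^m\longrightarrow\bigoplus_{\pi\in\Pi}\cR_\pi^m/Q_\pi\cR_\pi^m.
\]
Localization at $\pi$ is exact and annihilates the summands of the other primes. So $Q$ equals $Q_\pi$ up to a right factor that is unimodular over $\cR_\pi$ if $\pi\in\Pi$, and $Q$ is unimodular over $\cR_\pi$ otherwise. In particular, $GQ$ has entries in every $\cR_\pi$, and hence in $\cR$.

Let $E$ be the diagonal $n\times n$ matrix with entries $\prod_{\pi\in\Pi}\pi^{\iota^\pi_i}$, $1\le i\le n$. It has invariant orders $\iota^\pi$ at $\pi$, because $\iota^\pi\subseteq\alpha^\pi$. For each $\pi\in\Pi$, Lemma \ref{lem:triangular} gives matrices $X_\pi,Y_\pi$ over $\cR_\pi$ such that \eqref{eq:three} holds at $\pi$ for these $E$ and $Q$. By the Chinese remainder theorem, there are $X,Y$ over $\cR$ that are congruent to $X_\pi,Y_\pi$ modulo $(\det E)\cR_\pi$ for all $\pi\in\Pi$. The rows of $X-X_\pi$ and $Y-Y_\pi$ lie in the row module of $E$ over $\cR_\pi$. Thus \eqref{eq:three} also holds at $\pi$ for $X$ and $Y$.

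The matrix \eqref{eq:model} therefore has the required data at the primes in $\Pi$. At the other primes its state matrix is unimodular, so its data are $(0,\nu^\pi,0,0)$. Finally, Lemma \ref{lem:moves} adjusts the state dimension.
\end{proof}

\subsection{Polynomial system matrices of bounded degree}

Let $\F$ be an algebraically closed field, let $G\in\F(\la)^{p\times m}$, and let $\nu^x$ be the list of invariant orders of $G$ at $x\in\F\cup\{\infty\}$. Fix $d\ge1$, and let $P$ be a polynomial system matrix of $G$ of degree at most $d$. We define its local data at $\infty$ as those of $\la^{-d}P$ over the ring of proper rational functions. Equivalently, they are the data at $0$ of the reversal $\la^dP(1/\la)$, in line with \cite[Section 3.2]{local}. The transfer function matrix of $\la^{-d}P$ is $\la^{-d}G$, whose invariant orders at infinity are $\nu^\infty+d$.

We need the following classical lemma. For completeness, its proof is given in Appendix \ref{app}.

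\begin{lem}\label{lem:monic}
Every $A\in\F[\la]^{n\times n}$ with $\deg\det A=nd$ is equivalent, by unimodular polynomial matrices, to a polynomial matrix of degree $d$ with leading coefficient $I_n$.
\end{lem}

\begin{theo}\label{th:degree}
Let $\F$ be algebraically closed, $G\in\F(\la)^{p\times m}$, $n\ge0$ and $d\ge1$. For each $x\in\F\cup\{\infty\}$, let $\cD^x=(\alpha^x,\gamma^x,\iota^x,\omega^x)$ be a quadruple of partitions. There is a polynomial system matrix of $G$ with state dimension $n$, degree at most $d$, and local data $\cD^x$ at every $x$ if and only if the following conditions hold:
\begin{itemize}
\item[\rm(a)] $\cD^x$ is admissible for $\nu^x$ for every $x\in\F$, and $\cD^\infty$ is admissible for $\nu^\infty+d$;
\item[\rm(b)] $\ell(\alpha^x)\le n$ for every $x\in\F\cup\{\infty\}$;
\item[\rm(c)] $\sum_{x\in\F\cup\{\infty\}}|\alpha^x|=nd$.
\end{itemize}
\end{theo}

\begin{proof}
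Conditions (a) and (b) are necessary by Theorem \ref{th:main}. Condition (c) is necessary because $\sum_{x\in\F}|\alpha^x|=\deg\det A$ and $|\alpha^\infty|=nd-\deg\det A$.

For sufficiency, suppose first that $\alpha^\infty=0$. By Remark \ref{rem:minimal}, $\la^{-d}G$ is proper and $\cD^\infty=(0,\nu^\infty+d,0,0)$. Theorem \ref{th:PID} gives a polynomial system matrix of $G$ with state dimension $n$ and the prescribed data at all finite points. By (c), $\deg\det A=nd$. By Lemmas \ref{lem:moves} and \ref{lem:monic}, we may assume that $A$ has degree $d$ and leading coefficient $I_n$. Divide $B$ by $A$ on the left and $C$ by $A$ on the right. An operation \eqref{eq:sse} with $U=W=I_n$ replaces $B$ and $C$ by the remainders, which have degree less than $d$. Then
\[
\la^{-d}D=\la^{-d}G-(\la^{-d}C)(\la^{-d}A)^{-1}(\la^{-d}B)
\]
is proper, so $P$ has degree at most $d$. Since $\la^{-d}A$ is biproper, the data of $P$ at infinity are $(0,\nu^\infty+d,0,0)$, as required.

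In general, since $\F$ is infinite, (c) allows us to choose $c\in\F$ with $\alpha^c=0$. Put $z=1/(\la-c)$, so that $\F(z)=\F(\la)$. The map $P\mapsto z^dP$ is a bijection from the system matrices of $G$ that are polynomial of degree at most $d$ in $\la$ onto the system matrices of $z^dG$ that are polynomial of degree at most $d$ in $z$. It preserves the local data at corresponding points. Indeed, $z$ is a unit at every point other than $\la=c$ and $\la=\infty$. At $\la=\infty$, which is $z=0$, the function $z^d$ is a unit multiple of $\la^{-d}$. At $\la=c$, which is $z=\infty$, the data of $z^dP$ are by definition those of $P$. For the same reasons, the lists of invariant orders appearing in (a) are preserved. The case already proved, applied in the variable $z$, completes the proof.
\end{proof}

\section{Application to local linearizations}\label{sec:lin}

In this section $\F$ remains algebraically closed. According to \cite[Definitions 4.1 and 4.3]{local}, a linear polynomial system matrix is a linearization of $G$ in $\Sigma\subseteq\F$ if it satisfies two conditions. It must be minimal in $\Sigma$ and, in the usual case where its transfer function matrix is not smaller than $G$, that matrix must be equivalent to $\diag(G,I_s)$ at each point of $\Sigma$. Assuming the first condition, \cite[Theorem 4.8]{local} gives the elementary divisors of the pencils that satisfy the second. We can now describe them without that assumption.

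\begin{cor}\label{cor:lin}
Let $G\in\F(\la)^{p\times m}$, $\Sigma\subseteq\F$ and $s\ge0$. For $x\in\Sigma$, let $\widehat\nu^x$ be the nonincreasing list obtained by inserting $s$ zeros into $\nu^x$, and let $\cD^x$ be a quadruple of partitions, with $\alpha^x=0$ for all but finitely many $x$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] There is a polynomial system matrix of degree at most $1$ that has, at every $x\in\Sigma$, local data $\cD^x$ and transfer function matrix equivalent to $\diag(G,I_s)$.
\item[\rm(b)] For every $x\in\Sigma$, the quadruple $\cD^x$ is admissible for $\widehat\nu^x$, with sizes $p+s$ and $m+s$.
\end{itemize}
If they hold, the pencil can be chosen with transfer function matrix equal to $\diag(G,I_s)$ and minimal in $\F\setminus\Sigma$.
\end{cor}

\begin{proof}
Theorem \ref{th:main} shows that (a) implies (b). Conversely, apply Theorem \ref{th:degree} to $\diag(G,I_s)$ with $d=1$. At the points outside $\Sigma$, including infinity, prescribe the admissible quadruple with $\iota=\omega=0$ from Remark \ref{rem:minimal}. Only finitely many $\alpha^x$ are then nonzero. With $n=\sum_x|\alpha^x|$, conditions (b) and (c) of Theorem \ref{th:degree} hold automatically.
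\end{proof}

Thus pencils obey no local restrictions other than those satisfied by all system matrices. In particular, the partial multiplicities of such a pencil and of its state matrix are characterized by \eqref{eq:ineq}, with $r+s$ and $\widehat\nu^x$ in place of $r$ and $\nu$, and with the same $k$.

In some cases the local data determine $\nu$ although minimality fails.

\begin{example}
Suppose that $\iota=0$ and $\alpha=(e^m)$. Then $\tau=(e^m)$, so $Q$ is $\pi^e$ times a unimodular matrix, and
\[
\nu_i=\gamma_i-e,\qquad 1\le i\le r,
\]
whatever $\omega$ is. This applies, with $e=1$, at each point $\sigma_i$ of \cite[Example 3.5]{local}, even if the residue $B_i$ is singular. It also applies to the basic NLEIGS pencil and its transfer function matrix when the nodes differ from the poles; see \cite[Remark 6.6 and Appendix A]{local} for the values of $\alpha$ and $\iota$. For this pencil, the same conclusion can be reached by clearing denominators as in \cite[Remark 6.2]{local}.
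\end{example}

\section{Conclusions and future work}\label{sec:con}

We have characterized the local data $(\alpha,\gamma,\iota,\omega)$ of the system matrices of a given matrix $G$, over any principal ideal domain and with no minimality assumption. The pairs $(\alpha,\gamma)$ are described by recursively generated linear inequalities. Over an algebraically closed field, the data can be prescribed at all points, including infinity, together with the state dimension and a positive bound on the degree.

Three questions are left open. The system \eqref{eq:ineq} contains redundant inequalities, and we have not identified a minimal subsystem. We have not characterized the data obtained by replacing $\omega$ with the invariant orders of $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$. Example \ref{ex:field} shows that the answer depends on the residue field, but there may be a uniform answer for algebraically closed fields. Finally, it would be interesting to extend Theorem \ref{th:ineq} to the elementary divisor domains considered in \cite{DNZ}.

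\appendix
\section{Proof of Lemma \ref{lem:monic}}\label{app}

We use the degree balancing argument from Rosenbrock's treatment of pole assignment \cite[Chapter 5]{Rosen}. Unimodular column operations make $A$ column reduced, with column degrees $d_1,\ldots,d_n$ of sum $nd$. After multiplying on the left by a constant invertible matrix, the $l$th diagonal entry is monic of degree $d_l$, and the other entries of column $l$ have smaller degree. If all the $d_l$ equal $d$, there is nothing more to prove.

Otherwise, choose $i,j$ with $d_i<d<d_j$, and add $\la$ times row $i$ to row $j$. Column $i$ now has degree $d_i+1$, attained only in row $j$. Every column $l\ne i$ still has degree at most $d_l$, and in column $j$ only the entry in row $j$ can have degree $d_j$. Subtracting from column $j$ a suitable constant multiple of $\la^{d_j-d_i-1}$ times column $i$ lowers its degree to at most $d_j-1$.

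The new bounds on the column degrees add up to $nd=\deg\det A$. Hence they are attained, and the new matrix is column reduced. The quantity $\sum_l|d_l-d|$ has decreased by $2$, so repeating the process proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{strong} A. Amparan, F. M. Dopico, S. Marcaida, I. Zaballa, Strong linearizations of rational matrices, SIAM J. Matrix Anal. Appl. 39 (2018) 1670--1700.

\bibitem{AW} G. Appleby, T. Whitehead, Matrix pairs over discrete valuation rings determine Littlewood--Richardson fillings, arXiv:0710.0652.

\bibitem{BLT} H. Bercovici, W. S. Li, D. Timotin, The Horn conjecture for sums of compact selfadjoint operators, Amer. J. Math. 131 (2009) 1543--1567. Numbering as in arXiv:0709.1088.

\bibitem{DLM} J. A. De Loera, T. B. McAllister, On the computation of Clebsch--Gordan coefficients and the dilation effect, Experiment. Math. 15 (2006) 7--19.

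\bibitem{local} F. M. Dopico, S. Marcaida, M. C. Quintana, P. Van Dooren, Local linearizations of rational matrices with application to rational approximations of nonlinear eigenvalue problems, arXiv:1907.10972, 2019.

\bibitem{DNZ} F. M. Dopico, V. Noferini, I. Zaballa, Rosenbrock's theorem on system matrices over elementary divisor domains, Linear Algebra Appl. 710 (2025) 10--49.

\bibitem{Fulton} W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, Bull. Amer. Math. Soc. 37 (2000) 209--249.

\bibitem{nleigs} S. G\"uttel, R. Van Beeumen, K. Meerbergen, W. Michiels, NLEIGS: a class of fully rational Krylov methods for nonlinear eigenvalue problems, SIAM J. Sci. Comput. 36 (2014) A2842--A2864.

\bibitem{Kailath} T. Kailath, Linear Systems, Prentice Hall, Englewood Cliffs, 1980.

\bibitem{Klein} T. Klein, The multiplication of Schur-functions and extensions of $p$-modules, J. London Math. Soc. 43 (1968) 280--284.

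\bibitem{Klyachko} A. A. Klyachko, Stable bundles, representation theory and Hermitian operators, Selecta Math. (N.S.) 4 (1998) 419--445.

\bibitem{KT} A. Knutson, T. Tao, The honeycomb model of $GL_n(\mathbb{C})$ tensor products I: proof of the saturation conjecture, J. Amer. Math. Soc. 12 (1999) 1055--1090.

\bibitem{KT2} A. Knutson, T. Tao, Honeycombs and sums of Hermitian matrices, Notices Amer. Math. Soc. 48 (2001) 175--186.

\bibitem{Macdonald} I. G. Macdonald, Symmetric Functions and Hall Polynomials, second edition, Oxford University Press, 1995.

\bibitem{Sa} E. Marques de S\'a, Imbedding conditions for $\lambda$-matrices, Linear Algebra Appl. 24 (1979) 33--50.

\bibitem{MNS} K. D. Mulmuley, H. Narayanan, M. Sohoni, Geometric complexity theory III: on deciding nonvanishing of a Littlewood--Richardson coefficient, J. Algebraic Combin. 36 (2012) 103--110.

\bibitem{Rosen} H. H. Rosenbrock, State-Space and Multivariable Theory, Thomas Nelson and Sons, London, 1970.

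\bibitem{Schmidmeier} M. Schmidmeier, From Littlewood--Richardson sequences to subgroup embeddings and back, arXiv:0709.2920.

\bibitem{Thompson} R. C. Thompson, Interlacing inequalities for invariant factors, Linear Algebra Appl. 24 (1979) 1--31.

\end{thebibliography}

\end{document}
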